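# Quantifying the Bias of Wide, Shallow Programs on Nondegenerate Gaussian Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A sound fairness verifier must bound acceptance probabilities with no chance of error. Verifiers that do so by collecting boxes can need exponentially many of them. We show that exponential time is avoidable for wide, shallow programs on densely correlated Gaussian populations. The programs include ensembles of bounded-depth decision trees, and one-hidden-layer ReLU networks with the pre-activations taken as the features. For $n$ features with correlation matrix $\Sigma$, programs of polynomial size, and additive error $1/\mathrm{poly}(n)$, we (*i*) give a deterministic algorithm that takes quasi-polynomial time when $\Sigma$ has polylogarithmic condition number; (*ii*) show that it takes time $2^{n^{o(1)}}$ whenever the least eigenvalue of $\Sigma$ is at least $n^{-o(1)}$, which holds for every Gaussian population once slight independent noise is added to its features; and (*iii*) decide group fairness within the same bounds when it holds or fails by an inverse-polynomial margin. The algorithm runs the program on an explicit list of feature vectors that depends only on the population, the error and size parameters.

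## 1. Introduction

Many questions about a decision-making program concern its behavior on a population. Albarghouthi, D'Antoni, Drews and Nori [3] cast one of them, fairness, as a verification problem. Their tool, FairSquare, composes the program with a probabilistic population model and proves inequalities such as

$$\frac{\Pr[\text{hire}\mid\text{minority}]}{\Pr[\text{hire}\mid\neg\text{minority}]}>\tau. \tag{1}$$

***The cost of soundness.*** Sampling estimates these probabilities quickly, but its answer may be wrong. FairSquare obtains certain bounds by adding up the probabilities of hyperrectangles. Its bounds converge, but no rate is given, and the tool times out on a linear classifier with six inputs and a network with three. Its authors list scalability as future work. We ask whether certainty has to cost time exponential in the number of features.

***Width and correlation.*** Consider a weighted vote of $n$ decision stumps on $n$ correlated Gaussian features. Each stump reads one feature, but the features are dependent. A linear change of variables removes the dependence, but then every stump reads every variable, and the program becomes a depth-two threshold network of width $n$. A hidden ReLU layer raises the same difficulty. General derandomization results for functions of halfspaces take time exponential in the width [8, 12].

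We overcome this difficulty when the covariance is bounded away from singular. It may be dense and of high rank, and its graph may have any treewidth.

***Contributions.***

- We prove that, after adding Gaussian noise, low-order moments nearly determine the expectation of $e^{ip}$, for every sum $p$ of arbitrary functions of boundedly many features (Theorem 1, Sec. 4.1).
- We construct explicit *audit sets* for programs that branch on such sums. Their size is quasi-polynomial for well-conditioned populations, and $2^{n^{o(1)}}$ under a lower eigenvalue bound alone (Theorem 2, Sec. 4.2).
- We derive sound fairness verification within these time bounds for tree ensembles and networks with a wide first layer (Sec. 5).

These are asymptotic results. The algorithm is not polynomial-time, its constants are impractical, and it does not decide exact ties.

## 2. Overview and Illustration

***A verification problem.*** In the following model, the vectors `w[j]` are arbitrary unit vectors.

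```
def popModel():
    g ~ bernoulli(0.3)              // minority status
    z[1..N], e[1..n] ~ gauss(0,1)   // independent draws
    for j in 1..n:
        x[j] = mean[g][j] + 0.99*dot(w[j], z) + 0.1*e[j]
    return g, x

def dec(x):                         // trees of depth 6
    return tree_1(x) + ... + tree_m(x) >= 0
```

Within each group, about one percent of each feature's variance is its own, and the rest is correlated arbitrarily. If the sizes are polynomial in $n$, our algorithm encloses the probabilities in (1) in intervals of width $1/\mathrm{poly}(n)$, in time $2^{n^{o(1)}}$.

Hyperrectangles cannot do this even in a much simpler case.

**Proposition 1.** *Under the standard Gaussian on $\mathbb R^n$, every hyperrectangle contained in $\{x:\sum_jx_j\ge0\}$ has probability at most $2^{-n}$. A hyperrectangular proof that this event has probability at least $1/4$ therefore needs at least $2^{n-2}$ hyperrectangles.*

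***Matching moments.*** We split the Gaussian into a small part and a large part. We replace the small part by a vector that has the same low-order moments and uses little randomness, and repeat with the large part until it is negligible. The task is to show that one replacement is harmless.

A Fourier expansion reduces the program to functions $e^{ip}$. We write the replacement error using a high derivative and apply Cauchy–Schwarz. This yields an expression that is small under the true Gaussian, and that involves only differences $p(x)-p(x')$ between two coupled executions. If these differences are simpler than $p$, induction shows that the expression stays small after the replacement. We use each feature's own noise in two ways to make them simpler.

***Noise as resampling.*** With constant probability, noise makes a feature forget its input. Let the two executions differ only on those features. Every surviving term of $p(x)-p(x')$ then depends on one fewer input coordinate. This argument needs the independent noise to dominate the replaced part in every direction, so it pays for the largest eigenvalue.

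***Noise as rounding.*** Adding Gaussian noise can also be implemented as rounding to a random lattice. A small correlated perturbation seldom changes a rounded feature. After about $\sqrt{\log n/\log\log n}$ rounds of differencing, every term has cancelled except those that touch a small exceptional set of features. This argument does not depend on the largest eigenvalue.

## 3. Programs and Populations

Logarithms are to base 2, and $n\ge4$. The locality parameter $d\ge1$ is fixed, and $c$ denotes a constant that depends only on $d$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 3.1 Population model

Let $Z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, where

$$\Sigma_{jj}\le1,\qquad \lambda\,\mathrm{Id}\preceq\Sigma\preceq\Lambda\,\mathrm{Id},\qquad 0<\lambda\le1\le\Lambda. \tag{2}$$

Our program class is invariant under shifting and scaling features, so the zero mean and the bound on the diagonal lose no generality. We put

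$$\Gamma=\frac1\lambda\min\Bigl\{\Lambda,\;2^{c\sqrt{\log n\log\log n}}\Bigr\}.$$

### 3.2 Program model

**Definition 1 (Local sums and phases).** A *$d$-local sum* is a function $p(x)=\sum_{|e|\le d}p_e(x_e)$. Here $e$ ranges over subsets of $[n]$, and each $p_e$ is an arbitrary real Borel function of the coordinates in $e$. A *$d$-local phase* is a function $e^{ip}$.

**Definition 2 (Events).** For integers $t,s\ge1$, a set $E\subseteq\mathbb R^n$ is a *$(d,t,s)$-event* if:

1. membership is decided by a decision tree of depth at most $t$ whose tests have the form $p(x)\ge0$, with $p$ a $d$-local sum; and
2. from each axis-parallel line one can remove at most $s$ points so that membership is constant on each remaining interval.

Thus $t$ counts only the nonlocal branches along an execution. Branching inside a term $p_e$ is free, and the magnitudes of the terms are unrestricted. The intersection of a $(d,t,s)$-event and a $(d,t',s')$-event is a $(d,t+t',s+s')$-event.

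## 4. Deterministic Weighted Volume Computation

### 4.1 Moment matching with noise

A random vector *$K$-matches* another if all their mixed moments of total degree at most $K$ exist and agree.

**Theorem 1 (One replacement).** *Assume (2), and let $k\ge2$ be an integer. From $n,d,k,\lambda,\Lambda$ one can compute positive integers $K$ and $\rho$ with*

$$K^2\rho\le\Gamma\,(k\log n)^c$$

*such that the following holds. If $U$ $K$-matches $Z$, and $Z'\sim\mathcal N(0,\Sigma)$ is independent of both, then every $d$-local phase $f$ satisfies*

$$\bigl|\mathbb Ef(U+\sqrt\rho\,Z')-\mathbb Ef(Z+\sqrt\rho\,Z')\bigr|\le2^{-k}.$$

### 4.2 The audit algorithm

The algorithm AUDIT takes rational $\Sigma,\lambda,\Lambda$ satisfying (2), integers $t,s$, and a rational error $\varepsilon\in(0,1/2)$.

***Parameters.*** Set $L=\lceil\log(ns/(\lambda\varepsilon))\rceil$ and $k=c_1tL$, and take $K,\rho$ from Theorem 1. Put

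$$T=c_0(1+\rho)L,\qquad P=\lceil K\log n\rceil+2k,\qquad \alpha=\sqrt{\frac\rho{1+\rho}},\qquad\delta=\frac1{\sqrt{1+\rho}}.$$

Here $c_0$ is a large absolute integer, and $c_1$ is a large integer depending on $d$ and $c_0$.

***Grid.*** Let $\Delta$ be the largest power of two not exceeding $\varepsilon\sqrt\lambda/(8ns)$. The *grid points* are the multiples of $\Delta$ of absolute value at most $\lceil8n/\varepsilon\rceil$. They cut $\mathbb R$ into half-open cells, two of them unbounded. The map $\mathrm{round}$ sends each cell to a fixed rational point in it, and acts on vectors coordinatewise.

***Enumeration.*** For every array $(\theta_{i,q})_{0\le i<T,\,0\le q<K}$ of multiples of $2^{-P}$ in $[0,1)$:

1. Let $G_i\in\mathbb R^n$ have coordinates $G_{i,j}=\Phi^{-1}\bigl(\sum_q\theta_{i,q}\,j^q\bmod1\bigr)$, reading $\Phi^{-1}(0)$ as $0$.
2. Compute $x=\sum_{i<T}\delta\alpha^i\,\Sigma^{1/2}G_i$ to within $2^{-k}$ in each coordinate.
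3. Append $\mathrm{round}(x)$ to a list $\mathcal A$.

**Theorem 2 (Audit sets).** *AUDIT is deterministic, and its output satisfies*

$$\log|\mathcal A|\le\frac1\lambda\min\Bigl\{\Lambda,\;2^{c\sqrt{\log n\log\log n}}\Bigr\}\cdot(tL)^c.$$

*Each point is computed in time polynomial in the input length and $\log|\mathcal A|$. For every $(d,t,s)$-event $E$, the fraction of entries of $\mathcal A$ that lie in $E$ is within $\varepsilon$ of $\Pr[Z\in E]$.*

All proofs are in Appendix A.

## 5. Applications

In Corollaries 1 and 2, the program and the population have rational descriptions of size $\mathrm{poly}(n)$, and $\varepsilon=1/\mathrm{poly}(n)$.

### 5.1 Tree ensembles and networks

**Corollary 1 (Tree ensembles).** *Consider a threshold of a sum of axis-parallel decision trees of fixed depth, on a Gaussian population whose covariance satisfies (2). Its acceptance probability can be computed deterministically to within $\varepsilon$:*

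- *in time $2^{\mathrm{polylog}(n)}$ if $\Lambda/\lambda\le\mathrm{polylog}(n)$;*
- *in time $2^{n^{o(1)}}$ if $\lambda\ge n^{-o(1)}$, whatever $\Lambda$ is.*

The second case covers $\Sigma=(1-\lambda)\Sigma_0+\lambda\,\mathrm{Id}$ for every correlation matrix $\Sigma_0$, singular or not.

**Corollary 2 (Networks).** *Consider a feed-forward ReLU network on Gaussian inputs, with $n$ units in its first hidden layer, $\mathrm{polylog}(n)$ further units, and a thresholded output. If the covariance of the rescaled first-layer pre-activations satisfies (2), then the bounds of Corollary 1 hold. The later weights are unrestricted.*

Without noise, nondegeneracy requires the first layer to be no wider than the input. If each first-layer pre-activation receives independent Gaussian noise carrying an $n^{-o(1)}$ share of its variance, then the bound $2^{n^{o(1)}}$ holds for every weight matrix and every ratio of width to input dimension.

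***Other marginals.*** Composing each coordinate with a nondecreasing function turns a $(d,t,s)$-event into a $(d,t,2s)$-event. Theorem 2 therefore also covers Gaussian copula populations with arbitrary marginals, given access to their quantile maps.

### 5.2 Proofs of group fairness

Let $q_1,q_0>0$ be the probabilities of the minority and majority groups. Let $p_1,p_0$ be the probabilities of belonging to the respective group and being hired, with $p_0>0$. Then (1) says that $g=p_1q_0-\tau p_0q_1$ is positive.

**Corollary 3 (Verification).** *Let $\tau\in(0,1]$ be rational. Let the population be a finite Gaussian mixture with rational parameters whose covariances satisfy (2). Suppose that, in each component, the four events are $(d,t,s)$-events whose membership can be tested on rational points. There is a deterministic procedure that never answers (1) incorrectly. If $g\ne0$, it answers after $O(\log(2/|g|))$ rounds, each using one audit set per component with $\varepsilon\ge|g|/16$.*

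## 6. Related Work

***Probabilistic verification.*** FairSquare [3] builds on the box-based bounds of Sankaranarayanan et al. [23]. Boetius et al. [7] obtain much faster sound verification in practice by branch and bound, and Morettin et al. [18] use weighted model integration. Bastani et al. [6] achieve scalability by allowing a small probability of error. We know of no earlier deterministic $2^{n^{o(1)}}$ bound for the problems in Corollaries 1 and 2.

***Deterministic integration.*** Polynomial threshold functions have been studied extensively [9, 14, 15, 17]. For a polynomial, Gaussian correlations disappear under a change of variables, which is false for general local sums.

Generators for general functions of halfspaces have seed length at least linear in the number of halfspaces [8, 12]. Polylogarithmic dependence is known for intersections [8, 20]. Qin et al. [22] study thresholds of halfspaces on the Boolean cube, a setting not comparable with ours. Barvinok [5] approximates certain Gaussian integrals to relative error in quasi-polynomial time, under conditions that exclude complex zeros.

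***Techniques.*** Our proof combines several existing ideas.

- Replacing randomness a little at a time goes back to Ajtai and Wigderson [2]. Bounded independence plus noise was developed in [10, 13], and our second-moment bound on a remainder follows the pattern of Forbes and Kelley [10].
- The geometric sum of moment-matching vectors is the form of Kane's generator for quadratic thresholds [14].
- Lemma 1 iterates the Maurey–Pisier interpolation [21], in the spirit of Adamczak and Wolff [1].
- Repeated Cauchy–Schwarz as a way to simplify a test is familiar from [4, 24]. A tradeoff resembling $2^{\sqrt{\log n}}$ appears in [16].
- Lemma 3 is Wilson's layered multishift coupler [25].
- The passage from thresholds to phases follows Gopalan, Kane and Meka [11].

The new steps are the two reductions of locality under a correlated Gaussian, which prove Theorem 1.

***Future work.*** Polynomial time remains open, even for bounded condition number. So does a substantially better dependence on $\lambda$. Noise of relative variance $(\varepsilon/n)^{O(1)}$ is unlikely to flip any of $n$ threshold gates. Replacing $1/\lambda$ by $\lambda^{-o(1)}$ in Theorem 2 would therefore handle all polynomial-size depth-two threshold networks on Gaussian inputs.

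## A. Proofs

We first set up notation and prove four lemmas.

***Errors.*** For bounded continuous $F:\mathbb R^n\to\mathbb C$, let

$$\mathrm{err}_K(F)=\sup\bigl\{|\mathbb EF(U)-\mathbb EF(Z)|:\ U\text{ $K$-matches }Z\bigr\}.$$

This is a seminorm, nonincreasing in $K$, and at most $2\sup|F|$. The supremum can be taken over a countable weakly dense family of laws. Hence it is measurable in parameters, and $\mathrm{err}_K(\mathbb E_\omega F_\omega)\le\mathbb E_\omega\,\mathrm{err}_K(F_\omega)$.

***Smoothing.*** For a positive definite matrix $N$, put $(f*N)(u)=\mathbb Ef(u+\xi)$ with $\xi\sim\mathcal N(0,N)$. If $f$ is bounded and Borel, then $f*N$ is smooth with bounded derivatives.

Tensors of order $\kappa$ are indexed by $I\in[n]^\kappa$, and $\|D\|^2=\sum_I|D_I|^2$. Each tuple $I$ has a multiplicity vector $\beta$, which is shared by $\kappa!/\beta!$ tuples. Write $\mathrm{He}_I=\mathrm{He}_\beta$ for the corresponding product of Hermite polynomials, whose squared Gaussian norm is $\beta!$. If $|f|\le1$ and $G$ is standard Gaussian, then

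$$\partial_I(f*\sigma^2\mathrm{Id})(u)=\sigma^{-\kappa}\,\mathbb E[f(u+\sigma G)\mathrm{He}_I(G)],\qquad\|\nabla^\kappa(f*\sigma^2\mathrm{Id})(u)\|^2\le\kappa!\,\sigma^{-2\kappa}. \tag{3}$$

The inequality follows from Bessel's inequality.

***Function classes.*** Let $\mathcal F(h,a)$ consist of the functions $J(x_A)e^{ip(x)}$, where $p$ is $h$-local, $|A|\le a$, and $J$ is Borel with $|J|\le1$. This class is closed under coordinatewise Borel substitutions.

**Lemma 1 (Squaring a derivative).** *Let $F$ be smooth and bounded, with bounded derivatives. Suppose $\nabla^\kappa F(u)=\mathbb E_\omega D(u,\omega)$, where $D$ is a Borel tensor field with $D^*\Sigma^{\otimes\kappa}D\le16^{-\kappa}$ everywhere. Suppose the functions $F_{I,I'}(u)=\mathbb E_\omega[D_I\overline{D_{I'}}]$ are continuous. Then, for $K\ge2\kappa$,*

$$\mathrm{err}_K(F)^2\le6^{-\kappa}\Bigl(1+16^\kappa\sum_{I,I'}\mathrm{err}_{K-2\kappa}(F_{I,I'})\Bigr).$$

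*Proof.* Let $U_0$ $K$-match $Z$. Take independent copies $Z_1,\dots,Z_\kappa$ of $Z$ and independent uniform angles $\vartheta_r\in[0,\pi/2]$. Define

$$U_r=U_{r-1}\sin\vartheta_r+Z_r\cos\vartheta_r,\qquad V_r=U_{r-1}\cos\vartheta_r-Z_r\sin\vartheta_r.$$

Given the angles, $(U_r,V_1,\dots,V_r)$ is obtained from $(U_0,Z_1,\dots,Z_r)$ by an orthogonal matrix acting on the $r+1$ vectors. It therefore $K$-matches $r+1$ independent copies of $Z$.

Integrating along the arc gives, for any smooth bounded $g$ with bounded gradient,

$$g(U_{r-1})=\mathbb Eg(Z)+\frac\pi2\,\mathbb E_{Z_r,\vartheta_r}\bigl[\nabla g(U_r)\cdot V_r\bigr].$$

Apply this to $F$, then to the entries of $\nabla F$, and so on. Every constant term after the first contributes zero, since $\mathbb E[V_1\otimes\dots\otimes V_r]=0$. With $m_I=\prod_{r\le\kappa}(V_r)_{i_r}$, we obtain

$$\mathbb EF(U_0)-\mathbb EF(Z)=(\pi/2)^\kappa\,\mathbb E\sum_ID_I(U_\kappa,\omega)\,m_I.$$

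By Cauchy–Schwarz, the squared modulus of the left side is at most

$$(\pi/2)^{2\kappa}\sum_{I,I'}\mathbb E\bigl[F_{I,I'}(U_\kappa)\,m_Im_{I'}\bigr]. \tag{4}$$

Write $m_Im_{I'}=q_+^2-q_-^2$, where $q_\pm=(m_I\pm m_{I'})/2$. Since $\Sigma_{jj}\le1$, we have $\mathbb Eq_+^2+\mathbb Eq_-^2\le1$. If $\mathbb Eq_\pm^2=0$, that term vanishes. Otherwise, reweight the probability space by $q_\pm^2/\mathbb Eq_\pm^2$. Under the new law, $U_\kappa$ still $(K-2\kappa)$-matches $Z$. Consequently,

$$\bigl|\mathbb E[F_{I,I'}(U_\kappa)m_Im_{I'}]-\mathbb EF_{I,I'}(Z)\,\mathbb E[m_Im_{I'}]\bigr|\le\mathrm{err}_{K-2\kappa}(F_{I,I'}).$$

The subtracted terms sum to $\mathbb E[D^*\Sigma^{\otimes\kappa}D]\le16^{-\kappa}$, with $D$ evaluated at $(Z,\omega)$. Substitute in (4) and use $\pi^2/64<1/6$. ∎

**Lemma 2 (Differencing).** *Let $f_\omega$ be a random Borel function with $|f_\omega|\le1$, let $N$ be positive definite, and let $Q\ge\kappa$. Take $H,H'\sim\mathcal N(0,16Q\Sigma)$, independent of each other and of $\omega$. Put*

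$$F=\mathbb E_\omega\bigl[f_\omega*(N+16Q\Sigma)\bigr],\qquad F'=\bigl(f_\omega(\cdot+H)\overline{f_\omega(\cdot+H')}\bigr)*N.$$

*Then, for $K\ge2\kappa$,*

$$\mathrm{err}_K(F)^2\le6^{-\kappa}\Bigl(1+n^{2\kappa}\bigl(\mathbb E\,\mathrm{err}_{K-2\kappa}(F')^2\bigr)^{1/2}\Bigr).$$

*Proof.* The statement is invariant under invertible linear changes of variables, so assume $\Sigma=\mathrm{Id}$. Let $\sigma^2=16Q$ and $\xi\sim\mathcal N(0,N)$. Set

$$D(u;\omega,\xi)=\nabla^\kappa(f_\omega*\sigma^2\mathrm{Id})(u+\xi).$$

Then $\nabla^\kappa F=\mathbb ED$, and (3) gives $\|D\|^2\le\kappa!\sigma^{-2\kappa}\le16^{-\kappa}$. It also gives

$$F_{I,I'}=\sigma^{-2\kappa}\,\mathbb E\bigl[\mathrm{He}_I(H/\sigma)\,\mathrm{He}_{I'}(H'/\sigma)\,F'\bigr].$$

By Cauchy–Schwarz, $\mathrm{err}_{K-2\kappa}(F_{I,I'})\le16^{-\kappa}(\mathbb E\,\mathrm{err}_{K-2\kappa}(F')^2)^{1/2}$. Apply Lemma 1. ∎

**Lemma 3 (Noise as rounding [25]).** *For each $\sigma>0$ there is a random nondecreasing step function $X:\mathbb R\to\mathbb R$ with $X(v)\sim\mathcal N(v,\sigma^2)$ for every $v$. On a fixed closed interval of length $l<\sigma$, it takes at most two values, and it is nonconstant with probability at most $l/\sigma$.*

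*Proof.* By scaling, take $\sigma=1$. For $y\in(0,1)$, let $a(y)=\sqrt{-2\ln y}$ and $I_y=[-a(1-y),a(y))$. Then $|I_y|\ge a(1/2)>1$. Choose $y$ with density $|I_y|/\sqrt{2\pi}$. A uniform point of $I_y$ then has density

$$(2\pi)^{-1/2}\int_0^1\mathbf 1[x\in I_y]\,dy=\varphi(x).$$

Choose a uniformly shifted lattice of spacing $|I_y|$, and let $X(v)$ be its unique point in $v+I_y$. Given $y$, the difference $X(v)-v$ is uniform on $I_y$. The jumps of $X$ form a uniformly shifted lattice of the same spacing, which proves the remaining claims. ∎

**Lemma 4 (Noise as resampling).** *There is an absolute constant $C\ge1$ with the following property. Let $f\in\mathcal F(h,a)$ with $h\ge1$, let $\sigma>0$ and $\kappa\ge1$, and put $W=(C\kappa/\sigma^2)^\kappa$. There is a random tensor field $D(v,\omega)$ such that:*

1. *$\mathbb E_\omega D(v,\omega)=\nabla^\kappa(f*\sigma^2\mathrm{Id})(v)$ whenever $\|v\|_\infty\le\sigma$;*
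2. *$\|D(v,\omega)\|^2\le W$ everywhere;*
3. *each function $v\mapsto\mathbb E_\omega[D_I\overline{D_{I'}}]$ equals $\mathbb E[\gamma f']$, for a random $f'\in\mathcal F(h-1,a+2\kappa)$ and a random scalar $\gamma$ with $\mathbb E|\gamma|\le W$.*

*Proof.* By scaling, take $\sigma=1$.

*One coordinate.* Let $\pi_0=\int\varphi(|y|+1)\,dy\in(0,1)$, and let $\mu(y)=\varphi(|y|+1)/\pi_0$. For $|z|\le1$ we have $\varphi(y-z)\ge\pi_0\mu(y)$. Hence

$$\varphi(y-z)=\pi_0\mu(y)+(1-\pi_0)\mu_z(y)$$

for a probability density $\mu_z$. For $q\ge1$, define

$$\psi_q(y,z)=\frac{\partial_z^q\varphi(y-z)}{\varphi(|y|+1)}.$$

This function has mean zero under $\mu$. Cauchy's estimate on a circle of radius $\sqrt q$ about $z$ gives, for $|z|\le1$,

$$|\psi_q(y,z)|\le\Psi_q(y):=q!\,q^{-q/2}e^{3\sqrt q\,|y|+3q}.$$

Since $\mu\le\varphi/\pi_0$, we get $\int\Psi_q^2\,\mu\le C_0^q\,q!$ with $C_0=2e^{24}/\pi_0$. Take $C=2C_0$.

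*The tensor.* Let $z_j$ be $v_j$ clipped to $[-1,1]$. The randomness $\omega$ consists of a set $S$, containing each coordinate independently with probability $\pi_0$, and independent uniform numbers $\omega_j\in(0,1)$. For $j\notin S$, let $x_j$ be the $\omega_j$-quantile of $\mu_{z_j}$. For $I$ with multiplicity vector $\beta$, define

$$D_I=D_\beta=\mathbf 1[\operatorname{supp}\beta\subseteq S]\;\mathbb E_{y\sim\mu^S}\Bigl[f(x_{S^c},y)\prod_{j\in\operatorname{supp}\beta}\psi_{\beta_j}(y_j,z_j)\Bigr].$$

*Property 1.* After averaging over $\omega$, coordinate $j$ is integrated against $\partial_z^{\beta_j}\varphi(\cdot-z_j)$, whether or not $\beta_j=0$. When $\|v\|_\infty\le1$, we have $z=v$.

*Property 2.* Group the vectors $\beta$ by their ordered lists of nonzero entries. There are at most $2^\kappa$ groups. Within a group, distinct vectors have distinct supports, so the corresponding products of $\psi$'s are orthogonal in $L^2(\mu^S)$. Their squared norms are at most $C_0^\kappa\beta!$. Bessel's inequality gives $\sum|D_\beta|^2/\beta!\le C_0^\kappa$ in each group. Hence $\|D\|^2\le\kappa!(2C_0)^\kappa\le W$.

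*Property 3.* Expand $D_I\overline{D_{I'}}$ using independent $y,y'\sim\mu^S$, and fix $\omega,y,y'$. In $p(x_{S^c},y)-p(x_{S^c},y')$, the terms disjoint from $S$ cancel. Every other term depends on at most $h-1$ coordinates of $v$.

The remaining factors are two copies of $J$ and the $\psi$'s. Together they depend on at most $a+2\kappa$ coordinates of $v$. They are bounded by the corresponding product $\gamma$ of $\Psi$'s, and $\mathbb E\gamma\le C_0^\kappa\kappa!\le W$. ∎

### Proof of Theorem 1

We give two constructions, one for each term of the minimum in $\Gamma$. They share the following setup.

***Parameters.*** Let $\ell=\lceil2\log n\rceil\ge4$. For an integer $M\ge1$ chosen below, define

$$k_d=k,\qquad k_{h-1}=9\ell^Mk_h,\qquad Q=k_0,\qquad K_h=2Q+k_0+\dots+k_{h-1}\le4Q.$$

For $h=0,\dots,d$ we construct a positive definite matrix $N_h$. It is a nonnegative combination of $\Sigma$ and $\mathrm{Id}$, with coefficients summing to some $\nu_h\ge16Q$. We prove by induction that

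$$\mathrm{err}_{K_h}(f*N_h)\le2^{-k_h}\qquad\text{for all }f\in\mathcal F(h,k_h). \tag{5}$$

This suffices, with $K=4Q$ and any integer $\rho\ge\nu_d/\lambda$. Indeed, $N_d\preceq\rho\Sigma$, so $f*\rho\Sigma$ is an average of functions $f'*N_d$ in which $f'$ is a translate of $f$.

***Base case.*** Let $N_0=\nu_0\,\mathrm{Id}$ with $\nu_0\ge16Q$. A function $f\in\mathcal F(0,Q)$ depends on a set $A$ of at most $Q$ coordinates. By (3), $f*N_0$ differs at $u$ from its Taylor polynomial of degree $2Q-1$ at the origin by at most

$$\frac{\|u_A\|_2^{2Q}}{\nu_0^Q\sqrt{(2Q)!}}.$$

If $U$ $2Q$-matches $Z$, then Minkowski's inequality gives $\mathbb E\|U_A\|_2^{2Q}\le(2Q^2)^Q$. Since $\sqrt{(2Q)!}\ge(2Q/e)^Q$, we obtain

$$\mathrm{err}_{2Q}(f*N_0)\le2(eQ/\nu_0)^Q\le2^{-Q}.$$

***A tail bound.*** In the step from $h-1$ to $h$, put $r=4\sqrt{Q\nu_{h-1}}$. Suppose $V$ $2Q$-matches a centered Gaussian with coordinate variances at most $2\nu_{h-1}$. Markov's inequality gives

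$$\Pr[\|V\|_\infty>r]\le n\bigl(4Q\nu_{h-1}/r^2\bigr)^Q=n4^{-Q}\le2^{-Q}. \tag{6}$$

This applies to $U+\xi$, for independent $\xi\sim\mathcal N(0,N_{h-1})$ and any $U$ that $K_{h-1}$-matches $Z$. So if a bounded function $g$ vanishes on $[-r,r]^n$, then

$$\mathrm{err}_{K_{h-1}}(g*N_{h-1})\le2\cdot2^{-Q}\sup|g|. \tag{7}$$

***First construction: resampling.*** Take $M=1$ and $\nu_0=16Q\Lambda$. Set

$$\sigma^2=16CQ\nu_{h-1},\qquad N_h=N_{h-1}+\sigma^2\mathrm{Id},\qquad\kappa=k_h.$$

Then $\sigma\ge r$, and the bound in Lemma 4 satisfies $W\le(16\Lambda)^{-\kappa}$.

Let $f\in\mathcal F(h,k_h)$, and take $D$ from Lemma 4. Define $\widetilde D(v,\omega)$ to be $D(v,\omega)$ if $\|v\|_\infty\le\sigma$, and $\nabla^\kappa(f*\sigma^2\mathrm{Id})(v)$ otherwise. By Lemma 4 and (3), $\|\widetilde D\|^2\le W$ everywhere. With $\xi\sim\mathcal N(0,N_{h-1})$, we have

$$\nabla^\kappa(f*N_h)(u)=\mathbb E\widetilde D(u+\xi,\omega),\qquad \widetilde D^*\Sigma^{\otimes\kappa}\widetilde D\le\Lambda^\kappa W\le16^{-\kappa}.$$

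So Lemma 1 applies. Replacing $\widetilde D_I\overline{\widetilde D_{I'}}$ by $D_I\overline{D_{I'}}$ changes it by at most $2W$, and only outside $[-r,r]^n$. Since $3k_h\le k_{h-1}$, Property 3, the induction hypothesis and (7) give

$$\mathrm{err}_{K_{h-1}}(F_{I,I'})\le W2^{-k_{h-1}}+4W2^{-Q}\le5\cdot16^{-\kappa}\,2^{-9\ell\kappa}.$$

Now $K_h-2\kappa\ge K_{h-1}$ and $n^{2\kappa}\le2^{\ell\kappa}$. Lemma 1 yields $\mathrm{err}_{K_h}(f*N_h)^2\le2\cdot6^{-\kappa}\le4^{-\kappa}$, because $\kappa\ge2$. This is (5).

Here $Q=(9\ell)^dk$ and $\nu_d\le\Lambda(17CQ)^{d+1}$. We can therefore arrange $K^2\rho\le(\Lambda/\lambda)(k\log n)^c$.

***Second construction: rounding.*** Take

$$R=\Bigl\lceil\sqrt{\log n/\log\log n}\,\Bigr\rceil,\qquad M=dR,\qquad\nu_0=16Q,$$

and set

$$\sigma=4rM2^R(2n)^{1/R},\qquad N_h=N_{h-1}+M(16Q\Sigma+\sigma^2\mathrm{Id}).$$

Fix $f=J(x_A)e^{ip(x)}\in\mathcal F(h,k_h)$. We prove (5) in four steps.

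*Step 1: difference $M$ times.* For $i=1,\dots,M$, let $X_i:\mathbb R^n\to\mathbb R^n$ apply a copy $X_{i,j}$ of the function in Lemma 3 to coordinate $j$. Let $H_i^0,H_i^1\sim\mathcal N(0,16Q\Sigma)$. All these choices are independent. Define $f_0=f$ and

$$f_i(v)=f_{i-1}\bigl(X_i(v+H_i^0)\bigr)\,\overline{f_{i-1}\bigl(X_i(v+H_i^1)\bigr)},$$

$$F_i=f_i*\bigl(N_{h-1}+(M-i)(16Q\Sigma+\sigma^2\mathrm{Id})\bigr).$$

Put $\kappa_i=\ell^ik_h\le Q$ and $K^{(i)}=K_{h-1}+2\sum_{q=i}^{M-1}\kappa_q$. Let

$$\epsilon_i=\bigl(\mathbb E\,\mathrm{err}_{K^{(i)}}(F_i)^2\bigr)^{1/2}.$$

By Lemma 3, $\mathbb E_{X_{i+1}}[f_i\circ X_{i+1}]=f_i*\sigma^2\mathrm{Id}$. Conditionally on $f_i$, apply Lemma 2 with $f_\omega=f_i\circ X_{i+1}$ and $\kappa=\kappa_i$. Averaging and using Jensen's inequality gives

$$\epsilon_i^2\le6^{-\kappa_i}\bigl(1+n^{2\kappa_i}\epsilon_{i+1}\bigr).$$

Thus $\epsilon_{i+1}\le2^{-\kappa_{i+1}}$ implies $\epsilon_i\le2^{-\kappa_i}$. Since $F_0=f*N_h$ and $K^{(0)}\le K_h$, it remains to prove $\epsilon_M\le2^{-\kappa_M}$.

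*Step 2: few coordinates respond to many differences.* For $w\in\{0,1\}^M$, put

$$x^w(v)=X_1\Bigl(H_1^{w_1}+X_2\bigl(H_2^{w_2}+\dots+X_M(H_M^{w_M}+v)\bigr)\Bigr).$$

The coordinate $x_j^w(v)$ depends on $v$ only through $v_j$. Unfolding the definition of $f_M$ gives

$$f_M(v)=J'(v_A)\exp\Bigl(i\sum_e\sum_w(-1)^{|w|}\,p_e\bigl(x^w_e(v)\bigr)\Bigr),\qquad|J'|\le1. \tag{8}$$

Fix a coordinate $j$. Define finite sets by $Y_{M+1}=\{0\}$ and $Y_i=X_{i,j}(Y_{i+1}+[-2r,2r])$. Call level $i$ *active for $j$* if $X_{i,j}$ is nonconstant on $y+[-2r,2r]$ for some $y\in Y_{i+1}$.

By Lemma 3, an active level at most doubles the size of the set, and an inactive level does not increase it. Given the maps at levels above $i$, level $i$ is active with probability at most $4r|Y_{i+1}|/\sigma$. Expose the levels in the order $M,\dots,1$, and take a union bound over the positions of the first $R$ active levels:

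$$\Pr[j\text{ has at least $R$ active levels}]\le M^R\bigl(2^R\cdot4r/\sigma\bigr)^R=\frac1{2n}.$$

Let $B$ be the set of such coordinates. It depends only on the maps $X_i$. Put $b=3\kappa_M$, so that $k_{h-1}=3b$. Independence across coordinates gives $\Pr[|B|\ge b]\le n^b(2n)^{-b}=2^{-b}$.

Call the random choices *good* if $|B|<b$ and all $2M$ vectors $H_i^0,H_i^1$ lie in $[-r,r]^n$. By (6), they fail to be good with probability at most $2^{-b}+2M2^{-Q}\le2\cdot2^{-b}$.

*Step 3: locality drops.* Fix good choices, and let $v\in[-r,r]^n$. In the computation of $x^w_j(v)$, the argument of $X_{i,j}$ lies within $2r$ of a point of $Y_{i+1}$, and that point does not depend on $w_i$. So if level $i$ is inactive for $j$, then $x_j^w(v)$ does not depend on $w_i$.

Suppose $e\cap B=\varnothing$. The coordinates in $e$ have at most $d(R-1)<M$ active levels in total. Some level is therefore inactive for all of them, and the alternating sum for $e$ in (8) vanishes.

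Every surviving term thus contains a coordinate $j\in B$. For such a coordinate, the whole family $(x_j^w(v))_w$ is determined by the pair

$$\bigl(X_{M,j}(v_j+H^0_{M,j}),\;X_{M,j}(v_j+H^1_{M,j})\bigr).$$

On $[-r,r]$, both entries are monotone in $v_j$ and take at most two values. The pair therefore takes at most three values. Once the pairs are fixed for all $j\in B$, every surviving term depends on at most $h-1$ coordinates.

Let $\mathrm{clip}$ denote coordinatewise projection onto $[-r,r]$. Split $f_M\circ\mathrm{clip}$ according to the values of these pairs, and absorb the indicator of each case into $J'$. Since $|A\cup B|\le k_h+b\le k_{h-1}$, this writes $f_M\circ\mathrm{clip}$ as a sum of at most $3^b$ members of $\mathcal F(h-1,k_{h-1})$.

*Step 4: conclude.* For good choices, the induction hypothesis and (7) give

$$\mathrm{err}_{K_{h-1}}(F_M)\le3^b2^{-3b}+4\cdot2^{-Q}\le5\cdot2^{-b}.$$

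For all other choices the error is at most 2. Since $\kappa_M\ge8$,

$$\epsilon_M^2\le25\cdot4^{-b}+8\cdot2^{-b}\le33\cdot2^{-3\kappa_M}\le2^{-2\kappa_M}.$$

This proves (5).

For the parameters, we have $Q=(9\ell^{dR})^dk$ and

$$\nu_h\le258\,QM^34^R(2n)^{2/R}\,\nu_{h-1}.$$

Both $\ell^R$ and $(2n)^{1/R}$ are $2^{O(\sqrt{\log n\log\log n})}$. We can therefore arrange

$$K^2\rho\le\lambda^{-1}k^{d+3}\,2^{c\sqrt{\log n\log\log n}}.$$

Choosing the better construction proves the theorem. ∎

### Proof of Theorem 2

***Size and time.*** The list has $2^{PKT}$ entries, and $PKT=O(K^2\rho\,kL\log n)$. Theorem 1 gives the size bound. The numbers $\alpha$, $\delta$, the entries of $\Sigma^{1/2}$, and the required values of $\Phi^{-1}$ can be approximated in time polynomial in their input lengths and the number of bits requested.

We have $\log T=O_d(L+\log k)$. So by taking $c_1$ large, we can make $T2^{-k}$ smaller than any prescribed quantity $2^{-O_d(tL)}$. We use this freely below. Let $m=2^{O(L)}$ be the number of grid points.

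***Rounding the population.*** Round the coordinates of $Z$ one at a time. Conditionally on all other coordinates, $Z_j$ is Gaussian with variance $1/(\Sigma^{-1})_{jj}\ge\lambda$. Rounding it changes membership in $E$ only if it lies in an unbounded cell, or within $\Delta$ of one of the $s$ exceptional points on the relevant line. The total probability of this is at most

$$\Bigl(\frac\varepsilon{8n}\Bigr)^2+\frac{2s\Delta}{\sqrt{2\pi\lambda}}\le\frac\varepsilon{4n}.$$

Hence $\chi=\mathbf 1_E\circ\mathrm{round}$ satisfies

$$|\mathbb E\chi(Z)-\Pr[Z\in E]|\le\varepsilon/4. \tag{9}$$

***From tests to phases.*** On rounded inputs, a $d$-local sum is a linear form in $n'=2^{O(dL)}$ Boolean indicators, one for each set $e$ and each choice of cells for its coordinates. Every threshold function of $n'$ Boolean variables has integer weights and threshold of magnitude $2^{O(n'\log n')}$ [19].

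Each test can therefore be written as $p\ge0$, where $p$ is a $d$-local sum taking integer values in $(-q/2,q/2)$, for an odd integer $q$ with $\log q=O(n'\log n')$. Both outcomes of the test are indicators of intervals in $\mathbb Z/q\mathbb Z$, evaluated at $p$. The Fourier coefficient of an interval at frequency $a$, for $0<|a|<q/2$, has modulus at most $1/(2|a|)$. Its Fourier $\ell_1$ norm is thus $O(\log q)$.

Products of $d$-local phases are $d$-local phases. Multiply along each accepting path and sum over the at most $2^t$ paths. This writes $\chi$ as a combination of $d$-local phases whose coefficients have total modulus $2^{O(dtL)}$.

***Replacing the Gaussian.*** For now, let the $\theta_{i,q}$ be independent and uniform on $[0,1)$. For fixed $i$, the variables $\zeta_{i,j}=\sum_q\theta_{i,q}j^q\bmod1$ are uniform and $K$-wise independent. Indeed, every nontrivial character in at most $K$ of them has mean zero, by the nonsingularity of Vandermonde matrices. So the vectors $U_i=\Sigma^{1/2}G_i$ are independent, and each $K$-matches $Z$.

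With $Z$ independent of these vectors, define

$$S_j=\sum_{i<j}\delta\alpha^iU_i+\alpha^jZ.$$

Condition on $U_0,\dots,U_{j-1}$. Up to the same translation, $S_j$ and $S_{j+1}$ have the laws of $\delta\alpha^j(Z+\sqrt\rho Z')$ and $\delta\alpha^j(U_j+\sqrt\rho Z')$. Local phases are closed under translation and scaling, so Theorem 1 applies at each step. For every $d$-local phase $f$,

$$|\mathbb Ef(S_T)-\mathbb Ef(Z)|\le T2^{-k}. \tag{10}$$

Consequently,

$$|\mathbb E\chi(S_T)-\mathbb E\chi(Z)|\le2^{O(dtL)}\,T2^{-k}\le\varepsilon/4. \tag{11}$$

***Finite precision.*** Let $\eta=\varepsilon\sqrt\lambda/(8nm)$. The event that a given coordinate is within $\eta$ of a grid point has indicator $(1-f)/2$ for a 1-local phase $f$. By (10),

$$\Pr[\text{some coordinate of $S_T$ is within $\eta$ of a grid point}]\le n\Bigl(\frac{2m\eta}{\sqrt{2\pi\lambda}}+T2^{-k}\Bigr)\le\frac\varepsilon4. \tag{12}$$

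Truncate every $\theta_{i,q}$ to $P$ bits, and let $x$ be the vector that AUDIT computes from the result. Then $\mathrm{round}(x)$ is a uniformly random entry of $\mathcal A$. There are three differences between $x$ and $S_T$.

- *The term $\alpha^TZ$ is omitted.* Since $\alpha^{2T}\le e^{-c_0L}$, its maximum norm exceeds $\eta/3$ with probability at most $9ne^{-c_0L}/\eta^2\le\varepsilon/8$.
- *The parameters are truncated.* Each $\zeta_{i,j}$ moves by at most $n^K2^{-P}\le2^{-2k}$ modulo 1. Except with probability $4nT2^{-k}\le\varepsilon/8$, all of them lie in $[2^{1-k},1-2^{1-k}]$. The function $\Phi^{-1}$ has derivative at most $2^{k+1}$ on $[2^{-k},1-2^{-k}]$, so each $G_{i,j}$ then moves by at most $2^{1-k}$. The rows of $\Sigma^{1/2}$ have Euclidean norm at most 1. The total change in any coordinate is therefore at most $2T\sqrt n\,2^{-k}\le\eta/3$.
- *The sum is evaluated numerically.* This contributes at most $2^{-k}\le\eta/3$.

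Thus $\|x-S_T\|_\infty\le\eta$ except with probability $\varepsilon/4$. By (12), their roundings agree except with probability $\varepsilon/2$. Together with (9) and (11), this proves the theorem. ∎

### Proof of Corollaries 1 and 2

A tree of depth $d$ is a sum of leaf terms, each depending on at most $d$ features. A thresholded ensemble therefore defines a $(d,1,s)$-event, where $s$ is its total number of nodes.

For a network with $a$ units after the first layer, take the first-layer pre-activations as the features. Query the signs of the later pre-activations in topological order, and then query the output. Given the earlier answers, each queried quantity is an affine combination of first-layer activations, and so is a 1-local sum. Along an axis-parallel line, the first layer has two affine pieces, and each later unit at most doubles their number. Acceptance is therefore a $(1,a+1,2^{a+2})$-event.

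In both cases, under the stated bounds on $\lambda$, we have $tL=\mathrm{polylog}(n)$. Membership of a rational point can be tested in polynomial time. Apply Theorem 2. ∎

### Proof of Corollary 3

For $\varepsilon=1/4,1/8,\dots$, apply Theorem 2 to each component, shifted by its mean, and combine the results using the mixture weights. This gives estimates in $[0,1]$ for $p_0,p_1,q_0,q_1$, each with error at most $\varepsilon$. The resulting estimate $\hat g$ satisfies $|\hat g-g|\le4\varepsilon$.

Report the sign of $\hat g$ as soon as $|\hat g|>4\varepsilon$. Any such answer is correct, and the condition holds once $8\varepsilon<|g|$. ∎

### Proof of Proposition 1

The lower endpoints $a_j$ of the hyperrectangle are finite, and their mean $\bar a$ is nonnegative. Since $1-\Phi$ is log-concave, the probability of the hyperrectangle is at most

$$\prod_j\bigl(1-\Phi(a_j)\bigr)\le\bigl(1-\Phi(\bar a)\bigr)^n\le2^{-n}.\qquad∎$$
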